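\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\p}{\bm{p}}
\newcommand{\g}{\bm{g}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ee}{\bm{e}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\iprod}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
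\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Exact Relaxation Threshold for Accelerating Projection Algorithms on the Multi-Set Feasibility Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when compositions and convex combinations of relaxed projections can solve a convex feasibility problem at an accelerated rate. Consider $m$ closed convex sets with linear regularity constant $\kappa$, and allow the projection onto the $i$th set to be relaxed by any factor up to $\Lambda_i$. The optimal dimension-free complexity is $\Theta(\kappa\log(1/\varepsilon))$ if $\sum_i1/\Lambda_i\le1$, and $\Theta(\kappa^2\log(1/\varepsilon))$ otherwise. In $\bbR^n$, acceleration is possible exactly when the inequality holds for every group of at most $n$ indices. The quadratic lower bound comes from one family of polyhedral cones and holds for all parameter schedules, orderings and averaging weights at once. In particular, reflections accelerate two sets but cannot accelerate three sets in $\bbR^3$. The upper bound is attained by an explicit algorithm with H\"older conjugate relaxation parameters. The same inequality decides whether relaxed proximal maps, with stepsizes bounded away from zero, can minimize a sum of $m$ convex functions. Finally, without averaging, no nonnegative relaxation parameters of any size accelerate three sets.
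\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the convex feasibility problem
\begin{equation}\label{eq:problem}
\text{find } \x\in C:=X_1\cap\dots\cap X_m,
\end{equation}
where $X_1,\dots,X_m$, $m\ge2$, are closed convex subsets of a real Hilbert space $\calH$ and $C\ne\emptyset$. Each set is accessed through its projection $\proj_i$. The conditioning of the problem is measured by a constant $\kappa$ such that $d_C\le\kappa\max_i d_{X_i}$, where $d$ denotes distance. For two subspaces, the best such $\kappa$ is of the order of the reciprocal of the Friedrichs angle $\theta_{\rm F}$.

Most classical algorithms for \eqref{eq:problem} are obtained by composing and averaging the relaxed projections $(1-\lambda)\Id+\lambda\proj_i$ with $\lambda\in[0,2]$. Examples are the cyclic and simultaneous projection methods \cite{BB96}, block-iterative methods \cite{AC89}, string averaging \cite{CEH01,RC26}, and the Douglas--Rachford (DR) method with its cyclic version \cite{BT14}. Plain projections reduce the distance to $C$ by a factor $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps.

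For two subspaces, tuning the relaxation replaces $\kappa^2$ by $\kappa$. This effect goes back to Young's theory of successive over-relaxation \cite{Young54}. F\"alt and Giselsson \cite{FG17} obtained the rate $(1-\sin\theta_{\rm F})/(1+\sin\theta_{\rm F})$ for generalized alternating projections, and Peng and Yin \cite{PY24} refined it using the largest principal angle. Local acceleration is also known for two smooth manifolds \cite{FG21,ZC26}. Shen and Liang \cite{SL25} reached the same order on subspaces with CARPA, a convex combination of two compositions. Li, Wei and Zhang \cite{LWZ26} extended it to gCARPA, in which each set has its own relaxation parameter and the parameters may change at every iteration.

On the negative side, there are sharp worst-case analyses of particular algorithms, such as the Kaczmarz method \cite{YD26}. There are also lower bounds for stepsize schedules of gradient descent, in which the instance is tailored to the schedule \cite{MC26}. Two qualitative differences between two and three sets are well known. The cycles of three or more projections have no variational characterization \cite{BCC12}, and frugal splitting of three or more monotone operators requires lifting \cite{Ryu20,MT23}. None of these results limits the rate that can be reached by freely composing and averaging relaxed projections.

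\subsection{Motivation and contribution}

The experiments in \cite{LWZ26} show that separate and non-stationary relaxation parameters help on some problems and not on others. This raises a question about the design principle behind gCARPA. Suppose that the relaxation parameter of $X_i$ may range over $[0,\Lambda_i]$, and that all compositions, convex combinations and tuning rules are allowed. For which $\Lambda_1,\dots,\Lambda_m$ can the square-root speed-up be obtained on arbitrary convex sets? We show that the answer is given by
\begin{equation}\label{eq:threshold}
\frac1{\Lambda_1}+\dots+\frac1{\Lambda_m}\le1 .
\end{equation}
With a common bound, the critical relaxation parameter is thus the number of sets. The familiar role of the reflection, $\lambda=2$, is the case $m=2$. Our results are the following.

\begin{itemize}
\item If \eqref{eq:threshold} holds, an explicit algorithm of this type needs $O(\kappa\log(1/\varepsilon))$ projections. If it fails, every algorithm of this type needs $\Omega(\kappa^2\log(1/\varepsilon))$ projections on one explicit instance in $\bbR^m$, even when tuned with full knowledge of that instance. We also find the threshold in every dimension $n\ge2$; for a common bound it is $\min\{m,n\}$ (Theorem~\ref{th:main}).
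\item Condition \eqref{eq:threshold} is necessary and sufficient for compositions and convex combinations of relaxed proximal maps, with stepsizes bounded away from zero, to minimize sums of $m$ convex functions (Theorem~\ref{th:splitting}).
\item Averaging cannot be dropped when $m\ge3$. On three cones in $\bbR^3$, no sequence of relaxed projections is accelerated, however large its parameters are (Theorem~\ref{th:sequential}).
\end{itemize}

If arbitrary linear combinations are allowed, the order $\kappa\log(1/\varepsilon)$ follows from known techniques, for instance the product-space reformulation \cite{Pierra84} combined with restarts \cite{AHLL23}. Our contribution is to find exactly when relaxation and averaging suffice.

\subsection{Paper organization}

Section~\ref{sec:background} fixes notation and defines the class of algorithms. Section~\ref{sec:algorithm} introduces the accelerated algorithm and proves the upper bounds. Section~\ref{sec:threshold} contains the lower bounds and the three main theorems, and Section~\ref{sec:conclusion} concludes.

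\section{Mathematical background}\label{sec:background}

We write $n:=\dim\calH$ and assume $2\le n\le\infty$. The identity is $\Id$, the projection onto $X_i$ is $\proj_i$, and the distance to $X_i$ is $d_i$. The indicator function of a set $X$ is $\iota_X$.

\paragraph{Operators.}
For $\lambda\ge0$, the \emph{relaxed projection} onto $X_i$ is
\[
\calT_i^\lambda:=(1-\lambda)\Id+\lambda\proj_i .
\]
We use the following standard facts.

\begin{fact}[{\cite[Chapters 4, 6, 12 and 16]{BC17}}]\label{fact:prox}
Let $f$ be proper, lower semicontinuous and convex, and let $X$ be nonempty, closed and convex.
\begin{itemize}
\item[(i)] We have $\x=\prox_f\z$ if and only if $\z-\x\in\partial f(\x)$. The map $2\prox_f-\Id$ is nonexpansive. The Moreau envelope $\z\mapsto\min_{\x}\{f(\x)+\frac12\|\x-\z\|^2\}$ has gradient $\Id-\prox_f$.
\item[(ii)] For $\p\in X$, we have $\|\proj_X\z-\p\|^2+d_X(\z)^2\le\|\z-\p\|^2$.
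\item[(iii)] If $X$ is a cone, then $\iprod{\w}{\z-\proj_X\z}\le0$ for all $\w\in X$.
\end{itemize}
\end{fact}

\begin{fact}[{\cite[Theorem 18.5]{BC17}}]\label{fact:max}
If the convex functions $h_1,\dots,h_m:\bbR^n\to\bbR$ all vanish at $\p$, then $\partial(\max_ih_i)(\p)=\conv\bigcup_i\partial h_i(\p)$, and this set is compact.
\end{fact}

\paragraph{Regularity and relaxation schemes.}

\begin{definition}[Linear regularity]
The family $(X_i)$ is \emph{$\kappa$-regular} if $C\ne\emptyset$ and $d_C(\z)\le\kappa\max_id_i(\z)$ for every $\z\in\calH$.
\end{definition}

\begin{definition}[Relaxation scheme]\label{def:scheme}
A \emph{budget} is a vector $\Lambda\in[1,\infty)^m$. Given $\z^0\in\calH$, the points \emph{reachable in $k$ rounds} form the set $S_k$ defined by
\[
S_0:=\{\z^0\},\qquad
S_{k+1}:=\conv\bigl\{\calT_i^\lambda\z:\ \z\in S_k,\ 1\le i\le m,\ 0\le\lambda\le\Lambda_i\bigr\}.
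\]
A \emph{$\Lambda$-scheme} is an algorithm that builds its points from $\z^0$ by these relaxed projections and by convex combinations.
\end{definition}

The sets $S_k$ increase with $k$. A point that a $\Lambda$-scheme computes with $k$ projections, or with $k$ parallel batches of projections, belongs to $S_k$. This holds however the indices, parameters and weights are selected and however many points are stored. Non-stationary, adaptive and randomized rules are therefore all covered.

\begin{definition}[Optimal complexity]
$N_\Lambda(\kappa,\varepsilon)$ is the least $k$ such that, for every $\kappa$-regular family of $m$ sets in $\calH$ and every $\z^0$, some $\z\in S_k$ satisfies $d_C(\z)\le\varepsilon\,d_C(\z^0)$.
\end{definition}

The quantity that will govern $N_\Lambda$ is
\begin{equation}\label{eq:sigma}
\sigma:=\max\Bigl\{\sum_{i\in I}\frac1{\Lambda_i}:\ I\subset\{1,\dots,m\},\ |I|=\min\{m,n\}\Bigr\}.
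\end{equation}
For $n\ge m$ it is the left-hand side of \eqref{eq:threshold}.

\begin{remark}[Which methods are covered]\label{rem:covered}
The classical methods listed in Section~\ref{sec:intro} have budget $(2,\dots,2)$. Expanding the gCARPA step of \cite{LWZ26} with parameters $(\mu,\gamma,\theta,\eta)$ gives
\[
\z^+=(1-a)\z+a\,\calT_2^{\lambda}\calT_1^{2\theta}\z,\qquad
a=\frac{\mu(1+\gamma)}2\in(0,1),\qquad
\lambda=\frac{2(\gamma+(1-\gamma)\eta)}{1+\gamma}\le2 .
\]
Hence gCARPA and its non-stationary version with $\theta_k\le\theta_{\max}\in[\frac12,1]$ have budget $(2\theta_{\max},2)$. Momentum, circumcenters and unbounded extrapolation are not among the operations of Definition~\ref{def:scheme}.
\end{remark}

\section{A conjugate relaxed projection algorithm}\label{sec:algorithm}

This section constructs an accelerated $\Lambda$-scheme under the condition $\sigma\le1$. We state the basic iteration for proper lower semicontinuous convex functions $f_1,\dots,f_m$. Problem \eqref{eq:problem} is the case $f_i=\iota_{X_i}$.

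\subsection{The algorithm and its convex form}

Assume $s:=\sum_i1/\Lambda_i\le1$, and set
\begin{equation}\label{eq:parameters}
\lambda_i:=s\Lambda_i,\qquad \omega_i:=\frac1{\lambda_i},\qquad
\alpha:=\min_i\omega_i,\qquad \calJ_i:=\prox_{f_i/(1-\omega_i)} .
\end{equation}
Then $1<\lambda_i\le\Lambda_i$ and $\sum_i\omega_i=1$, so the $\lambda_i$ are H\"older conjugate. Since $m\ge2$, we have $\alpha\le\min\{\omega_i,1-\omega_i\}$ for every $i$. For $f_i=\iota_{X_i}$ we have $\calJ_i=\proj_i$.

\begin{algorithm}[ht]
\caption{Conjugate relaxed projection algorithm (CoRPA)}\label{alg:corpa}
\textbf{Initial:} $\z_1^0=\dots=\z_m^0=\z^0\in\calH$, an integer $K\ge1$, and the parameters \eqref{eq:parameters}\;
\For{$k=0,\dots,K-1$}{
$\x_i^k=\calJ_i\z_i^k$ and $\uu_i^k=(1-\lambda_i)\z_i^k+\lambda_i\x_i^k$ for all $i$\;
$\y^k=\sum_i\omega_i\uu_i^k$\;
$\z_i^{k+1}=\z_i^k+\alpha(\y^k-\x_i^k)$ for all $i$\;
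}
\textbf{Output:} $\w=\frac1K\sum_{k=0}^{K-1}\sum_i\omega_i\x_i^k$\;
\end{algorithm}

The update of $\z_i^k$ appears to contain a negative coefficient. Conjugacy makes it cancel.

\begin{lemma}[Convex form]\label{lem:convex}
The iterates of Algorithm~\ref{alg:corpa} satisfy
\begin{equation}\label{eq:convex}
\z_i^{k+1}=\bigl(1-\alpha(1-\omega_i)\bigr)\z_i^k+\alpha\sum_{j\ne i}\omega_j\uu_j^k .
\end{equation}
If $f_i=\iota_{X_i}$ for all $i$, then $\z_i^k\in S_k$ and $\w\in S_K$.
\end{lemma}

\begin{proof}
From $\omega_i\lambda_i=1$ we get $\omega_i\uu_i^k-\x_i^k=-(1-\omega_i)\z_i^k$, which gives \eqref{eq:convex}. The coefficients in \eqref{eq:convex} are nonnegative and sum to one. For indicator functions, $\uu_j^k=\calT_j^{\lambda_j}\z_j^k$ and $\x_j^k=\calT_j^1\z_j^k$, so the last claim follows by induction.
\end{proof}

For example, with three sets and $\Lambda=(3,3,3)$, the step is $\z_1^+=\frac79\z_1+\frac19\calT_2^3\z_2+\frac19\calT_3^3\z_3$, and similarly for $\z_2$ and $\z_3$.

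\begin{remark}[Relation with other methods]
If every $\uu_i^k$ is replaced by the reflection $2\x_i^k-\z_i^k$, the update takes the form of the parallel DR method \cite{CP08}. For equal $\lambda_i=m$, CoRPA is an under-relaxed consensus ADMM with dual stepsize $1/(m-1)$; ADMM with a modified dual stepsize goes back to \cite{GM76}. For $m=2$, conjugate relaxation parameters occur in the adaptive, non-stationary and extended DR methods \cite{DP19,LT19,NAG25,San26}. As in \cite{NAG25}, our analysis uses that proximal maps come from convex functions, and not only that they are firmly nonexpansive.
\end{remark}

\subsection{Convergence of the CoRPA iteration}

For a state $\Z=(\z_1,\dots,\z_m)$, let $\x_i$ and $\y$ be computed as in Algorithm~\ref{alg:corpa}, and put
\[
\g_i:=(1-\omega_i)(\z_i-\x_i)\in\partial f_i(\x_i).
\]
Since $\omega_i\uu_i=\omega_i\x_i-\g_i$, we have
\begin{equation}\label{eq:sumg}
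\sum_i\g_i=\sum_i\omega_i(\x_i-\y).
\end{equation}
Thus $\Z$ is a fixed point of the iteration if and only if all $\x_i$ equal one point $\p$ and $\sum_i\g_i=0$. In that case $\p$ minimizes $\sum_if_i$. Conversely, any $\g_i\in\partial f_i(\p)$ with $\sum_i\g_i=0$ give the fixed point $\z_i=\p+\g_i/(1-\omega_i)$.

Let $E_i$ be the Moreau envelope of $f_i/(1-\omega_i)$, and let $\Phi_i:=\frac{\omega_i}2\|\cdot\|^2+(1-2\omega_i)E_i$. For a fixed point $\Z^\star$ define
\[
V(\Z):=\sum_i\Bigl(\Phi_i(\z_i)-\Phi_i(\z_i^\star)-\iprod{\nabla\Phi_i(\z_i^\star)}{\z_i-\z_i^\star}\Bigr).
\]

\begin{theorem}[Descent and convergence]\label{th:descent}
Suppose that $\sum_i\partial f_i$ has a zero, and let $\Z^\star$ be any fixed point.
\begin{itemize}
\item[(i)] For every $\Z$, we have $\frac\alpha2\sum_i\|\z_i-\z_i^\star\|^2\le V(\Z)\le\frac12\sum_i\|\z_i-\z_i^\star\|^2$.
\item[(ii)] For every $k$, we have $V(\Z^{k+1})\le V(\Z^k)-\frac12\sum_i\|\z_i^{k+1}-\z_i^k\|^2$.
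\item[(iii)] If $n<\infty$ and the loop is run indefinitely, then all the sequences $(\x_i^k)_k$ converge to the same minimizer of $\sum_if_i$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Fact~\ref{fact:prox}(i),
\[
\nabla\Phi_i=\omega_i\calJ_i+(1-\omega_i)(\Id-\calJ_i)=\tfrac12\Id+(\omega_i-\tfrac12)(2\calJ_i-\Id).
\]
The map $2\calJ_i-\Id$ is nonexpansive and $|\omega_i-\frac12|\le\frac12-\alpha$. Hence
\[
\alpha\|\z-\z'\|^2\le\iprod{\nabla\Phi_i(\z)-\nabla\Phi_i(\z')}{\z-\z'}\le\|\z-\z'\|^2 .
\]
Integration along a segment gives
\begin{equation}\label{eq:bregman}
\tfrac\alpha2\|\z'-\z\|^2\le\Phi_i(\z')-\Phi_i(\z)-\iprod{\nabla\Phi_i(\z)}{\z'-\z}\le\tfrac12\|\z'-\z\|^2,
\end{equation}
which proves (i).

(ii) Drop the index $k$, and let $\p$ and $\g_i^\star$ correspond to $\Z^\star$. We have $\nabla\Phi_i(\z_i)=\omega_i\x_i+\g_i$. Monotonicity of $\partial f_i$ gives $\iprod{\g_i-\g_i^\star}{\x_i-\p}\ge0$. Using this, $\sum_i\g_i^\star=0$ and \eqref{eq:sumg}, we find
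\[
\sum_i\iprod{\g_i-\g_i^\star}{\y-\x_i}\le\sum_i\iprod{\g_i-\g_i^\star}{\y-\p}=\sum_i\omega_i\iprod{\x_i-\y}{\y-\p}.
\]
Adding $\sum_i\omega_i\iprod{\x_i-\p}{\y-\x_i}$ to both sides yields
\[
\sum_i\iprod{\nabla\Phi_i(\z_i)-\nabla\Phi_i(\z_i^\star)}{\y-\x_i}\le-\sum_i\omega_i\|\y-\x_i\|^2\le-\alpha\sum_i\|\y-\x_i\|^2 .
\]
Since $\z_i^+-\z_i=\alpha(\y-\x_i)$, the upper bound in \eqref{eq:bregman} now gives
\[
V(\Z^+)-V(\Z)\le\bigl(-\alpha^2+\tfrac12\alpha^2\bigr)\sum_i\|\y-\x_i\|^2=-\tfrac12\sum_i\|\z_i^+-\z_i\|^2 .
\]

(iii) By (i) and (ii), $(\Z^k)$ is bounded and $\Z^{k+1}-\Z^k\to0$. The iteration map is continuous, so any cluster point is a fixed point. Take it as $\Z^\star$. Then $V(\Z^k)$ is nonincreasing and tends to zero along a subsequence. Hence $\Z^k\to\Z^\star$ by (i), and $\x_i^k\to\calJ_i\z_i^\star=\p$.
\end{proof}

\subsection{Accelerated linear convergence rate}

We return to $f_i=\iota_{X_i}$ and set
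\[
B:=\sqrt{2(m+1)}\,\bigl(\max_i\Lambda_i\bigr)^{3/2}.
\]
We pass from bounded iterates to an $O(1/K)$ bound for their average, and from there to a linear rate by restarting. These two steps follow the pattern of \cite{HY12,AHLL23}.

\begin{proposition}\label{prop:ergodic}
Assume \eqref{eq:threshold}. For every $\p\in C$, the output of Algorithm~\ref{alg:corpa} satisfies
\[
\|\w-\p\|^2\le\|\z^0-\p\|^2+\sum_id_i(\z^0)^2,\qquad
\max_id_i(\w)\le\frac BK\,\|\z^0-\p\| .
\]
\end{proposition}

\begin{proof}
Put $R:=\|\z^0-\p\|$ and take $\Z^\star=(\p,\dots,\p)$. Here $E_i=\frac12d_i^2$, so
\[
2V(\Z)=\sum_i\bigl(\omega_i\|\z_i-\p\|^2+(1-2\omega_i)d_i(\z_i)^2\bigr)\ge\sum_i\omega_i\|\x_i-\p\|^2,
\]
where the inequality follows from Fact~\ref{fact:prox}(ii). By Theorem~\ref{th:descent}(ii),
\[
2V(\Z^k)\le2V(\Z^0)\le R^2+\sum_id_i(\z^0)^2\le(m+1)R^2 .
\]
The first claim follows by convexity of $\|\cdot\|^2$.

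Let $\w_i:=\frac1K\sum_{k<K}\x_i^k\in X_i$, so that $\w=\sum_j\omega_j\w_j$. Summing the updates gives $\z_i^K-\z_j^K=\alpha K(\w_j-\w_i)$. For $i\ne j$, Theorem~\ref{th:descent}(i) gives
\[
\|\z_i^K-\z_j^K\|^2\le2\|\z_i^K-\p\|^2+2\|\z_j^K-\p\|^2\le\frac{4V(\Z^K)}\alpha\le\frac{2(m+1)R^2}\alpha .
\]
Therefore $d_i(\w)\le\max_j\|\w_j-\w_i\|\le\sqrt{2(m+1)}\,\alpha^{-3/2}R/K$. Finally, $1/\alpha\le\max_i\Lambda_i$.
\end{proof}

In low dimension, the distance to $C$ is always certified by a small group of sets.

\begin{lemma}\label{lem:helly}
Let $n<m$, let $(X_i)$ be $\kappa$-regular, and let $\z\notin C$ and $\p=\proj_C\z$. There is an index set $I$ with $|I|=n$ such that
\[
\iprod{\z-\p}{\x-\p}\le\kappa\|\z-\p\|\max_{i\in I}d_i(\x)\qquad\text{for all }\x\in\calH .
\]
\end{lemma}

\begin{proof}
Let $\uu:=(\z-\p)/\|\z-\p\|$ and $F:=\max_id_i$. Since $\uu$ is a unit normal to $C$ at $\p$, we have $\iprod{\uu}{\x-\p}\le d_C(\x)\le\kappa F(\x)$. Thus $\uu/\kappa\in\partial F(\p)$. Let $t\ge1/\kappa$ be maximal with $t\uu\in\partial F(\p)$. Then $t\uu$ lies in a supporting hyperplane of $\partial F(\p)$. By Fact~\ref{fact:max} and Carath\'eodory's theorem in that hyperplane, $t\uu$ is a convex combination of at most $n$ points of $\bigcup_i\partial d_i(\p)$. Let $I$ be a set of $n$ indices containing the ones used. The subgradient inequalities give $t\iprod{\uu}{\x-\p}\le\max_{i\in I}d_i(\x)$.
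\end{proof}

\begin{theorem}[Restarted CoRPA]\label{th:upper}
Let $\sigma\le1$, let $(X_i)$ be $\kappa$-regular, and put $K:=\lceil2B\kappa\rceil$. For each $\z\in\calH$, the following point $\z^+$ is reachable from $\z$ in $K$ rounds.
\begin{itemize}
\item[(i)] If $n\ge m$, let $\z^+$ be the output of Algorithm~\ref{alg:corpa} started at $\z$. Then $d_C(\z^+)\le\frac12d_C(\z)$.
\item[(ii)] If $n<m$, let $\w_I$ be the output of Algorithm~\ref{alg:corpa} started at $\z$ for the subfamily $(X_i)_{i\in I}$, and let
\[
\z^+:=\frac1{m+1}\Bigl(\sum_{i=1}^m\proj_i\z+\frac1M\sum_{|I|=n}\frac{\z+\w_I}2\Bigr),\qquad M:=\binom mn .
\]
Then $d_C(\z^+)^2\le\bigl(1-\frac1{4(m+1)M}\bigr)d_C(\z)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\sigma\le1$, every family to which the algorithm is applied satisfies \eqref{eq:threshold}. Reachability follows from Lemma~\ref{lem:convex}. If $\z\in C$, then $\z^+=\z$. Otherwise let $\p:=\proj_C\z$ and $R:=\|\z-\p\|$.

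(i) Regularity and Proposition~\ref{prop:ergodic} give $d_C(\z^+)\le\kappa BR/K\le R/2$.

(ii) Put $D:=\sum_{i=1}^md_i(\z)^2$. Proposition~\ref{prop:ergodic} applies to every subfamily, with a constant at most $B$. It gives $\|\w_I-\p\|^2\le R^2+D$, and hence
\[
\bigl\|\tfrac12(\z+\w_I)-\p\bigr\|^2\le R^2+\tfrac12D\qquad\text{for every }I .
\]
For the set $I$ of Lemma~\ref{lem:helly}, we also have $\iprod{\z-\p}{\w_I-\p}\le\kappa BR^2/K\le R^2/2$. For this set,
\[
\bigl\|\tfrac12(\z+\w_I)-\p\bigr\|^2\le\tfrac14\bigl(R^2+(R^2+D)+R^2\bigr)\le\tfrac34R^2+\tfrac12D .
\]
Fact~\ref{fact:prox}(ii) gives $\sum_i\|\proj_i\z-\p\|^2\le mR^2-D$. By convexity,
\[
(m+1)\|\z^+-\p\|^2\le mR^2-D+R^2+\tfrac12D-\frac{R^2}{4M}\le\Bigl(m+1-\frac1{4M}\Bigr)R^2 .\qedhere
\]
\end{proof}

\section{The relaxation threshold}\label{sec:threshold}

We now show that the condition $\sigma\le1$ cannot be weakened. The idea is to find cones that meet only at the origin, together with a concave function that no admissible relaxed projection can decrease quickly. Concavity then takes care of all convex combinations.

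\subsection{A slow family of cones}

Let $2\le q\le n$ be finite and let $c\in(0,1)$. Choose unit vectors $\vv_1,\dots,\vv_q\in\calH$ with $\iprod{\vv_i}{\vv_j}=c$ for $i\ne j$. They exist and are linearly independent, because their Gram matrix is positive definite. Write the orthogonal projection of $\z$ onto their span as $\sum_j\beta_j(\z)\vv_j$, and put $h:=\sum_j\beta_j$. These linear functionals satisfy
\begin{equation}\label{eq:gram}
\|\z\|^2\ge(1-c)\sum_j\beta_j(\z)^2+c\,h(\z)^2 .
\end{equation}
Let $Q$ be the convex cone generated by the $\vv_j$. For $\x\in Q$ and every $j$,
\begin{equation}\label{eq:cone}
\|\x\|\le h(\x),\qquad \iprod{\vv_j}{\x}\ge c\,h(\x)\ge c\|\x\| .
\end{equation}

Suppose now that $q\le m$ and $s:=\sum_{i=1}^q1/\Lambda_i>1$. Set
\[
c_0:=\frac{1+s}{2s}\in(\tfrac12,1),\qquad \tau_i:=\frac{c_0}{\Lambda_i}\in(0,1),\qquad L:=\frac{6q}{s-1},
\]
and take $c\in[c_0,1)$. The numbers $\tau_i$ have the two properties
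\begin{equation}\label{eq:tau}
\sum_{i=1}^q\tau_i=1+\frac{s-1}2,\qquad
\frac{(\Lambda_i-1)\tau_i}{1-\tau_i}=c_0\,\frac{\Lambda_i-1}{\Lambda_i-c_0}\le c .
\end{equation}
Define
\begin{equation}\label{eq:instance}
X_i:=\{\x\in Q:\ \beta_i(\x)\ge\tau_ih(\x)\}\quad(i\le q),\qquad X_i:=\calH\quad(i>q).
\end{equation}
For $i\le q$, the set $X_i$ is the polyhedral cone over the $i$th corner of a small simplex. The first property in \eqref{eq:tau} ensures that these corners have no common point.

\begin{lemma}[Regularity]\label{lem:regular}
The family \eqref{eq:instance} has $C=\{0\}$ and is $\kappa$-regular with $\kappa=L/\sqrt{1-c}$.
\end{lemma}

\begin{proof}
Fix $\z$, and put $\x_i:=\proj_i\z$ and $\rho:=\max_id_i(\z)/\sqrt{1-c}$. By \eqref{eq:gram} and $c\ge\frac12$, both $|\beta_i(\z-\x_i)|$ and $|h(\z-\x_i)|$ are at most $\rho$. Hence $\beta_i(\z)-\tau_ih(\z)\ge-2\rho$ for $i\le q$. Summing over $i$ and using \eqref{eq:tau} gives $h(\z)\le4q\rho/(s-1)$. By \eqref{eq:cone} and $s-1\le q$,
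\[
\|\z\|\le\rho+\|\x_1\|\le\rho+h(\x_1)\le2\rho+h(\z)\le L\rho .
\]
Since $0\in C$, both claims follow.
\end{proof}

The concave function we need is
\[
\psi(\z):=\min_{1\le j\le q}\iprod{\vv_j}{\z}.
\]

\begin{lemma}[One step makes little progress]\label{lem:key}
For the family \eqref{eq:instance}, if $\psi(\z)\ge0$ and $0\le\lambda\le\Lambda_i$, then $\psi(\calT_i^\lambda\z)\ge c\,\psi(\z)$.
\end{lemma}

\begin{proof}
The claim is clear if $i>q$ or $\lambda=0$. By concavity of $\psi$, it remains to treat $i\le q$ and $\lambda=\Lambda_i$. Let $\x:=\proj_i\z$ and $b:=\iprod{\vv_i}{\x-\z}$. Since $\vv_i\in X_i$, Fact~\ref{fact:prox}(iii) and the definition of $\psi$ give
\[
0\le b\le\|\x\|-\psi(\z).
\]
For every $j\le q$, the point $\tau_i\vv_i+(1-\tau_i)\vv_j$ also lies in $X_i$. The same fact gives
\[
\iprod{\vv_j}{\z-\x}\le\frac{\tau_i}{1-\tau_i}\,b .
\]
Now $\calT_i^{\Lambda_i}\z=\x-(\Lambda_i-1)(\z-\x)$. By \eqref{eq:cone} and \eqref{eq:tau},
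\[
\iprod{\vv_j}{\calT_i^{\Lambda_i}\z}\ge c\|\x\|-c\,b\ge c\,\psi(\z).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
For the family \eqref{eq:instance} and $\z^0:=\frac1q\sum_j\vv_j$,
\[
d_C(\z)\ge c^k\,d_C(\z^0)\qquad\text{for all }k\ge0\text{ and all }\z\in S_k .
\]
\end{proposition}

\begin{proof}
The numbers $\iprod{\vv_j}{\z^0}$ are all equal and have mean $\|\z^0\|^2$, so $\psi(\z^0)=\|\z^0\|^2>0$. Superlevel sets of $\psi$ are convex. By Lemma~\ref{lem:key} and induction, $\psi\ge c^k\|\z^0\|^2$ on $S_k$. Finally, $\|\z^0\|\,\|\z\|\ge\iprod{\z^0}{\z}\ge\psi(\z)$, and $d_C=\|\cdot\|$ by Lemma~\ref{lem:regular}.
\end{proof}

\subsection{Optimal complexity of relaxation schemes}

\begin{theorem}[Relaxation threshold]\label{th:main}
Let $m\ge2$, $\Lambda\in[1,\infty)^m$ and $2\le n\le\infty$, and let $\sigma$ be given by \eqref{eq:sigma}. There are constants $a,A,\kappa_0>0$, depending only on $m$ and $\Lambda$, such that the following holds for all $\kappa\ge\kappa_0$ and $\varepsilon\in(0,\frac12]$.
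\begin{itemize}
\item[(i)] \textbf{No acceleration.} If $\sigma>1$, then
\[
a\,\kappa^2\log(1/\varepsilon)\le N_\Lambda(\kappa,\varepsilon)\le A\,\kappa^2\log(1/\varepsilon).
\]
\item[(ii)] \textbf{Acceleration.} If $\sigma\le1$, then
\[
N_\Lambda(\kappa,\varepsilon)\le A\,\kappa\log(1/\varepsilon).
\]
If moreover $n=\infty$, then $N_\Lambda(\kappa,\varepsilon)\ge a\,\kappa\log(1/\varepsilon)$.
\end{itemize}
Both upper bounds are attained by explicit algorithms whose number of projections per round is bounded in terms of $m$.
\end{theorem}

\begin{proof}
(i) Projecting onto the farthest set multiplies $d_C^2$ by at most $1-\kappa^{-2}$, by Fact~\ref{fact:prox}(ii). This gives the upper bound.

For the lower bound, let $q:=\min\{m,n\}$ and renumber the sets so that $s=\sum_{i\le q}1/\Lambda_i=\sigma$. For $\kappa\ge L/\sqrt{1-c_0}$, take $c:=1-L^2/\kappa^2\in[c_0,1)$. By Lemma~\ref{lem:regular}, the family \eqref{eq:instance} is $\kappa$-regular. Proposition~\ref{prop:lower} and $\log(1/c)\le2(1-c)$ give
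\begin{equation}\label{eq:explicit}
N_\Lambda(\kappa,\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log(1/c)}\ge\frac{(\sigma-1)^2}{72\,q^2}\,\kappa^2\log(1/\varepsilon).
\end{equation}

(ii) The upper bound follows by iterating the map $\z\mapsto\z^+$ of Theorem~\ref{th:upper}.

The lower bound is the usual chain construction of first-order complexity theory \cite[Section 2.1]{Nes04}. It suffices to work in $\ell^2$ with coordinates $x_0,x_1,\dots$, since any remaining directions of $\calH$ can be added to all the sets. Let $\kappa\ge4$ and $r:=1-2/\kappa$. Define
\[
X_1:=\{x_0=1,\ x_j=rx_{j-1}\text{ for even }j\ge2\},\qquad
X_2:=\{x_j=rx_{j-1}\text{ for odd }j\},
\]
and let the other sets be the whole space. Then $C=\{\p\}$ with $p_j=r^j$. For $\ee=\z-\p$ and $e_{-1}:=0$,
\[
d_1(\z)^2+d_2(\z)^2\ge\tfrac12\sum_{j\ge0}(e_j-re_{j-1})^2\ge\tfrac12(1-r)^2\|\ee\|^2 ,
\]
so the family is $\kappa$-regular. Apart from setting $x_0=1$, each projection acts linearly on disjoint pairs of adjacent coordinates. Starting from $\z^0=0$, every $\z\in S_k$ therefore vanishes in all coordinates $j\ge k$. Thus $d_C(\z)\ge r^kd_C(\z^0)$, and $N_\Lambda(\kappa,\varepsilon)\ge\frac\kappa4\log(1/\varepsilon)$.

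All constants depend on $n$ only through $\min\{m,n\}$, so they can be chosen independently of $n$.
\end{proof}

The threshold also governs the feasibility gap when no regularity is assumed, as for tangent sets.

\begin{corollary}[Rates without regularity]
Let $n\ge m$. For $k\ge1$, let $G_k$ be the supremum of $\inf_{\z\in S_k}\max_id_i(\z)$ over all families with $C\ne\emptyset$ and all $\z^0$ with $d_C(\z^0)\le1$. Then $G_k\le B/k$ if \eqref{eq:threshold} holds, and $G_k=\Theta(k^{-1/2})$ otherwise.
\end{corollary}

\begin{proof}
The first bound follows from Lemma~\ref{lem:convex} and Proposition~\ref{prop:ergodic}. Along projections onto the farthest set, the squared gaps sum to at most one, so $G_k\le k^{-1/2}$. If \eqref{eq:threshold} fails, use \eqref{eq:instance} with $q=m$ and $c=1-(1-c_0)/k$. The sets are cones, so we may rescale $\z^0$ to unit norm. Since $c^k\ge c_0>\frac12$, Proposition~\ref{prop:lower} and Lemma~\ref{lem:regular} give $\max_id_i(\z)\ge\sqrt{1-c_0}/(2L\sqrt k)$ on $S_k$.
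\end{proof}

\begin{remark}[Consequences for existing methods]
For $\Lambda=(2,\dots,2)$ we have $\sigma=\frac12\min\{m,n\}$. As soon as $m,n\ge3$, no method built from projections, reflections and averaging improves the worst-case order of plain projections. For gCARPA, Remark~\ref{rem:covered} shows that a fixed bound $\theta_k\le\theta_{\max}<1$ already rules out acceleration, whatever the schedule of the other parameters. This agrees with the slow small-angle behavior reported in \cite{LWZ26} for $\theta=\eta=0.7$. The optimal two-subspace parameters of \cite{FG17} satisfy $1/\lambda_1+1/\lambda_2=1+\sin\theta_{\rm F}$. They approach the threshold as $\kappa\to\infty$, which is consistent with \eqref{eq:explicit}.
\end{remark}

\begin{remark}[Subspaces do not reveal the threshold]
If $X_i$ is affine and $j$ is odd, then $j$ applications of $\calT_i^\lambda$ give the relaxed projection with parameter $1+(\lambda-1)^j$. When all $\Lambda_i>2$, affine families can therefore be solved in $O(\kappa\log(1/\varepsilon))$ rounds for every $m$. So for a common bound strictly between $2$ and $m$, the obstruction in Theorem~\ref{th:main}(i) cannot be detected by a spectral analysis of subspaces.
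\end{remark}

\subsection{The threshold for proximal splitting}

For minimizing $\sum_if_i$, define a \emph{proximal $\Lambda$-scheme} as in Definition~\ref{def:scheme}, with the maps
\[
(1-\lambda)\Id+\lambda\prox_{tf_i},\qquad 0\le\lambda\le\Lambda_i,\quad t\ge t_0,
\]
in place of $\calT_i^\lambda$. The scheme may choose any $t_0>0$ and may vary $t$ from step to step. In this setting, \eqref{eq:threshold} decides whether the problem can be solved at all.

\begin{theorem}[Splitting threshold]\label{th:splitting}
Let $m\le n<\infty$.
\begin{itemize}
\item[(i)] If \eqref{eq:threshold} holds, CoRPA is a proximal $\Lambda$-scheme, and its points $\x_i^k$ converge to a minimizer of $\sum_if_i$ whenever $\sum_i\partial f_i$ has a zero.
\item[(ii)] If \eqref{eq:threshold} fails, there are polyhedral convex functions $f_1,\dots,f_m$ and a starting point with the following property. The sum has a unique minimizer $\p$, and $0\in\sum_i\partial f_i(\p)$, but the points generated by any proximal $\Lambda$-scheme stay bounded away from $\p$.
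\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:convex} and Theorem~\ref{th:descent}(iii).

For (ii), take \eqref{eq:instance} with $q=m$ and $c=c_0$, and let $\z^0$ be as in Proposition~\ref{prop:lower}. Put $f_i:=\iota_{X_i}-h$. The sum has domain $\{0\}$, so $\p=0$ is its unique minimizer. The subdifferential of a sum of polyhedral convex functions with a common domain point is the sum of their subdifferentials \cite[Theorem 23.8]{Roc70}. Hence $0\in\sum_i\partial f_i(0)$.

Write $h=\iprod{\ee}{\cdot}$. Then $\iprod{\ee}{\vv_j}=1$ for all $j$, so $\psi(\z+t\ee)=\psi(\z)+t$. Also $\prox_{tf_i}\z=\proj_i(\z+t\ee)$, and therefore
\[
(1-\Lambda_i)\z+\Lambda_i\prox_{tf_i}\z=\calT_i^{\Lambda_i}(\z+t\ee)+(\Lambda_i-1)t\ee .
\]
If $\psi(\z)\ge0$, Lemma~\ref{lem:key} shows that $\psi\ge ct_0$ at this point. Let $\delta:=\min\{\psi(\z^0),ct_0\}>0$. The convex set $\{\psi\ge\delta\}$ contains $\z^0$ and is invariant under the maps with $\lambda=\Lambda_i$. By convexity it is invariant under all admissible maps. Every point of this set has norm at least $\delta$.
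\end{proof}

The impossibility theorems of \cite{Ryu20,MT23} restrict the number of stored vectors and of resolvent evaluations per iteration, and allow arbitrary linear combinations. Theorem~\ref{th:splitting} restricts the combinations and leaves memory and evaluations free.

\subsection{Schemes without averaging}

Two subspaces can be accelerated by compositions alone \cite{FG17}. Moreover, $\calT_i^\lambda$ is a gradient step with stepsize $\lambda$ on $\frac12d_i^2$, and occasional long steps accelerate gradient descent \cite{AP25}. One might therefore hope to replace the averaging in CoRPA by large relaxation parameters. This fails for three sets. More generally, it fails whenever each step uses only a minority of the sets.

\begin{theorem}[Long steps alone do not accelerate]\label{th:sequential}
Let $b\ge1$, $m=2b+1$ and $\kappa>m$. There are a $\kappa$-regular family of $m$ polyhedral cones in $\bbR^m$ and a point $\z^0\notin C$ such that every sequence of the form
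\[
\z^{k+1}=\z^k+\sum_{i\in I_k}\lambda_{k,i}(\proj_i\z^k-\z^k),\qquad |I_k|\le b,\quad\lambda_{k,i}\in[0,\infty),
\]
satisfies $d_C(\z^k)\ge(1-m^2/\kappa^2)^{k+1}d_C(\z^0)$ for all $k$.
\end{theorem}

\begin{proof}
Take the vectors $\vv_j$ with $q=m$ and $c=1-m^2/\kappa^2$. Let $X_i$ be the facet of $Q$ generated by $\{\vv_j:j\ne i\}$. Since $\beta_i$ vanishes on $X_i$, \eqref{eq:gram} gives $|\beta_i(\z)|\le d_i(\z)/\sqrt{1-c}$. Hence $\|\z\|\le\sum_i|\beta_i(\z)|\le\kappa\max_id_i(\z)$, so $C=\{0\}$ and the family is $\kappa$-regular.

Let $\varphi(\z)$ be the median of the $2b+1$ numbers $\iprod{\vv_j}{\z}$. Consider one step $\z\mapsto\z^+$ with index set $I$, and suppose $\varphi(\z)\ge0$. We claim that $\varphi(\z^+)\ge c\,\varphi(\z)$.

The set $J:=\{j:\iprod{\vv_j}{\z}\ge\varphi(\z)\}$ has at least $b+1\ge2$ elements. For each $i$, choose $j\in J\setminus\{i\}$. Then $\vv_j\in X_i$, and Fact~\ref{fact:prox}(iii) gives
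\[
\|\proj_i\z\|\ge\iprod{\vv_j}{\proj_i\z}\ge\iprod{\vv_j}{\z}\ge\varphi(\z).
\]
We may assume $\lambda:=\sum_{i\in I}\lambda_i>0$. Put $\x:=\lambda^{-1}\sum_{i\in I}\lambda_i\proj_i\z$, so that $\z^+=(1-\lambda)\z+\lambda\x$. By \eqref{eq:cone}, we have $\iprod{\vv_j}{\x}\ge c\,\varphi(\z)$ for every $j$.

If $\lambda\le1$, then $\iprod{\vv_j}{\z^+}\ge c\,\varphi(\z)$ for all $j\in J$. If $\lambda>1$, take any $j\notin I$. Then $\vv_j\in X_i$ for all $i\in I$, so $\iprod{\vv_j}{\x-\z}\ge0$ and
\[
\iprod{\vv_j}{\z^+}=\iprod{\vv_j}{\x}+(\lambda-1)\iprod{\vv_j}{\x-\z}\ge c\,\varphi(\z).
\]
In both cases at least $b+1$ indices satisfy the bound, which proves the claim.

Finally, take $\z^0=\vv_1$. Then $\|\z^0\|=1$ and $\varphi(\z^0)=c$, so $\|\z^k\|\ge\varphi(\z^k)\ge c^{k+1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The inequality $\sum_i1/\Lambda_i\le1$ determines what can be achieved by composing and averaging relaxed projections. When it holds, restarted CoRPA attains the optimal dimension-free dependence on $\kappa$ for arbitrary convex sets. When it fails, no tuning improves the worst-case order of plain projections, and the corresponding proximal schemes cannot solve all convex problems. An accelerated extension of gCARPA to $m\ge3$ sets within this class must therefore use a relaxation parameter of size about $m$ for some set, and it must also average. We have not optimized the dependence of the constants on $m$ and $\Lambda$, and we have not determined the exact complexity when $\sigma-1$ tends to zero as $\kappa$ grows.

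\end{document}
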